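# THE EFFECTIVE SAMPLE SIZE OF FUNCTIONS OF OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: U-statistics, resampling, maximal correlation, total variation, spatial statistics, insurance statistics.

## ABSTRACT

A sample of size $n$ provides $\binom nm$ evaluations of a function $g$ of $m$ observations, such as interpoint distances or totals of insurance claims. The evaluations are dependent, yet they are often handed to routines written for independent data. Using disjoint groups of observations removes the dependence but leaves only $n/m$ evaluations. We ask how many can be kept if no test is to distinguish them from an independent sample.

The answer is asymptotically $n/(m\rho)^2$, where $\rho$ is the maximal correlation between $g$ and one of its arguments. We assume that the asymptotic variance of Frees's density estimate, divided by the density, is integrable. We also round the evaluations to shrinking cells, of which at most $O(n)$ have positive probability below $(n^{-1}\log n)^2$. Thus there may be nearly $n^2$ cells, and no smoothness is required. Below the threshold, a resample chosen by a rejection step approaches an independent sample in total variation. Above it, no method does so locally uniformly in the population, and we find the exact local minimax error. For sums with finite variance, nothing improves on disjoint groups. In contrast, $n$ uniform points on an interval are worth $3n/2$ independent distances.

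## 1. INTRODUCTION AND BACKGROUND

### 1.1 Introduction

Frees (1993, 1994) showed that the density of a function of several observations can be estimated at the parametric rate. To compute his estimate, one passes the evaluations of the function, or a random resample of them, to an ordinary density routine "as if they were data." His examples include the 1,891 distances between 62 redwood seedlings and 2,000 resampled totals drawn from 33 hospital claims.

An analyst holding these numbers will want to run other routines on them as well, such as a bandwidth selector, a test for bimodality or a confidence band. Each could be studied separately under the dependence. In this paper we look instead for a resample on which *every* routine behaves as it would on independent data, and we determine how large such a resample can be.

### 1.2 Background on Resampling and the Comparison of Samples

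Let $X_1,\dots,X_n$ be a random sample from $F$ on a standard Borel space, and let $g$ be a real symmetric function of $m\ge2$ arguments. Write $H$ for the distribution of $g(X_1,\dots,X_m)$ and $H_n$ for the empirical distribution of the $\binom nm$ evaluations. Linear statistics of $H_n$ are the U-statistics of Hoeffding (1948). Averages over a resample are the incomplete U-statistics of Blom (1976), whose limit distributions were found by Janson (1984). Schick and Wefelmeyer (2004) and Giné and Mason (2007) extended Frees's central limit theorem to function spaces. These results describe particular statistics of the evaluations. Our question concerns their entire joint distribution.

Imitating one experiment by another is the subject of Le Cam's theory of deficiency. For Gaussian shift experiments the comparison is governed by information matrices, and deficiencies of the form (3.1) below are classical; see Hansen and Torgersen (1974) and Torgersen (1991). Marvian (2022) obtained a ratio of Fisher informations as a conversion rate for quantum states.

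The closest nonparametric work is on *sample amplification*, due to Axelrod, Garg, Sharan and Valiant (2020) and Axelrod, Garg, Han, Sharan and Valiant (2024). This is the case $m=1$, $g(x)=x$. For a distribution on $K$ cells, the number of additional observations that can be manufactured is of order $n/\sqrt K$. The general constructions in the second paper use a sufficient statistic or a bound on the chi-square error of an estimate. Han and Niles-Weed (2024) showed that independent observations with different distributions, once shuffled, are within a bounded chi-square divergence of a random sample under suitable chi-square conditions. Our observations overlap, and we need the distance to vanish. We have not found the case $m\ge2$ in the literature.

### 1.3 The Worth of the Evaluations

Let $H_1(x,\cdot)$ be the distribution of $g(x,X_2,\dots,X_m)$, and let $h_1(x,\cdot)$ and $h$ be the densities of $H_1(x,\cdot)$ and $H$. Frees's asymptotic variance is $\sigma^2(t)=m^2\operatorname{Var}h_1(X_1,t)$. Consider the operator

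$$T\phi(x)=E\,\phi(g(x,X_2,\dots,X_m))$$

from centered functions in $L^2(H)$ to centered functions in $L^2(F)$. Its norm $\rho$ is the maximal correlation between $X_1$ and $g(X_1,\dots,X_m)$.

If $\int\sigma^2/h<\infty$, then $T$ is Hilbert–Schmidt. It has singular values $\rho=\rho_1\ge\rho_2\ge\cdots$ and orthonormal systems $\{\phi_j\}$ and $\{\psi_j\}$ with $T\phi_j=\rho_j\psi_j$. Only positive singular values are listed, and we put $\lambda_1=0$ below if there are none. Define

$$\lambda_j=m^2\rho_j^2,\qquad c^*=\frac1{\lambda_1}=\frac1{(m\rho)^2}. \tag{1.1}$$

Then $\sum_j\lambda_j=\int\sigma^2/h$. We show that the sample is worth $c^*n$ independent values of $g$.

The upper limit is an information bound. The main work is to show that actual evaluations attain it, even when they are recorded to nearly $n^2$ cells. This cannot be deduced from the accuracy of the histogram. For $m=2$ and $K$ equally likely cells, its expected chi-square error is at least $(K-1)/\binom n2$, which is far above $1/n$ when $K\gg n$. The resample looks independent because the analyst does not see which observations produced which evaluation.

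Section 2 gives examples and defines the resample. Section 3 states its properties, and Section 4 concludes. Calculations and proofs are in the Appendices.

## 2. MOTIVATING EXAMPLES AND BALANCED RESAMPLES

### 2.1 Points on a Line

Let $g(x_1,x_2)=|x_1-x_2|$, with $F$ uniform on an interval. Then

$$\lambda_j=\frac{2}{j(2j+1)},\qquad c^*=\frac32 .$$

Disjoint pairs supply $n/2$ distances, so the gain is threefold. The number of usable distances even exceeds the number of coordinates that determine them.

### 2.2 Redwood Locations

Under complete spatial randomness, the seedlings are uniform on a square. For the uniform distribution on a cube of any dimension,

$$3/2\le c^*\le 7/4 .$$

Applied to $n=62$, these asymptotic rates put the worth of the 1,891 distances at roughly 93 to 108 independent ones. For a spherical normal population in any dimension, $\lambda_j=4^{1-j}$ and $c^*=1$.

### 2.3 Totals of Insurance Claims

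Let $g=x_1+\dots+x_m$. For nondegenerate claims with finite variance, $\rho^2=1/m$ (Dembo, Kagan and Shepp, 2001). Hence $c^*=1/m$, and disjoint groups cannot be improved upon.

For normal claims, $\lambda_j=m^{2-j}$. For gamma claims with shape $\tau$,

$$\lambda_j=m^2\,\frac{\tau(\tau+1)\cdots(\tau+j-1)}{m\tau(m\tau+1)\cdots(m\tau+j-1)},$$

which is summable when $(m-1)\tau>1$. In both families the leading direction is the mean. Corollary 2 shows that many more totals can be used for questions about shape alone.

### 2.4 Balanced Resamples

From now on $g$ takes values in $[0,1]$. This can be arranged by a fixed smooth increasing transformation, which does not change the $\lambda_j$.

Fix $c>0$ and $0<\eta\le1$, and let $R=\lfloor cn\rfloor$. Divide $[0,1]$ into $\lceil n^{1/5}\rceil$ pilot bins of equal width $b$. Let $h_n$ be the histogram density of all the evaluations, and $h_{n,i}$ that of the evaluations involving $X_i$. On $L^2[0,1]$, define the jackknife covariance operator

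$$\hat\Sigma=\frac{m^2}{n}\sum_{i=1}^n v_i\otimes v_i,\qquad v_i=\frac{h_{n,i}-h_n}{\sqrt{h_n+b}}. \tag{2.1}$$

Put $a(x)=1/\max(1-x,\eta)-1$ for $x\ge0$. The *balanced resample* is obtained as follows.

1. Draw $R$ subsets of size $m$ independently and uniformly. Let $G_1,\dots,G_R$ be the corresponding evaluations and $h_R$ their histogram density.
2. With $S=\sqrt R\,(h_R-h_n)/\sqrt{h_n+b}$, accept the resample with probability
$$w=\exp\{-\tfrac12\langle S,\,a(c\hat\Sigma)S\rangle\}. \tag{2.2}$$
3. If it is rejected, return to Step 1.

For $\eta=1$ we have $a=0$, and this is Frees's resample. Balancing by rejection is familiar from survey sampling and experimental design (Fuller, 2009; Morgan and Rubin, 2012). Here the balance is deliberately partial. In direction $\phi_j$, the original sample contributes variance $c\lambda_j$ and resampling contributes variance 1. Step 2 lowers the second contribution to $\max(1-c\lambda_j,\eta)$, so that the total is 1 whenever $c\lambda_j\le1-\eta$.

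## 3. PROPERTIES OF THE BALANCED RESAMPLE

We first identify the functions for which a gain is possible. We then give the limiting error of the balanced resample, our main result, and show that it is optimal. Two assumptions are used.

*Assumption* A1. The density $h_1(x,\cdot)$ exists for $F$-almost all $x$, and $\int_{\{h>0\}}\sigma^2(t)/h(t)\,dt<\infty$.

*Assumption* A2. Values are rounded to the cells of a nonrandom partition of $[0,1]$ into finitely many intervals, whose maximal length tends to zero. The number of cells $C$ with $0<H(C)<(n^{-1}\log n)^2$ is $O(n)$.

**Lemma.** Assume A1. Then $c^*\ge1/m$. Equality holds if and only if $\phi(g(X_1,\dots,X_m))=\sum_i\psi(X_i)$ almost surely, for some nonconstant $\phi\in L^2(H)$ and some $\psi\in L^2(F)$. If $m=2$, $g$ depends only on $x_1-x_2$, and $F$ has a density on $\mathbb R^d$, then $c^*>1/2$.

A *rule* is any randomized map from the $n$ observations to $R$ cells. It need not use evaluations of $g$. When the population is $F'$, let $d_n(F')$ be the total variation distance between the unconditional distribution of the rule's output and that of $R$ rounded independent values of $g$ under $F'$. For $0\le\eta\le1$, define

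$$\Delta(c,\eta)=\Big\|\bigotimes_j N\big(0,\max(1,c\lambda_j+\eta)\big)-\bigotimes_jN(0,1)\Big\|_{TV}. \tag{3.1}$$

This is zero if and only if $c\lambda_1+\eta\le1$.

**Theorem 1.** Assume A1 and A2 for $F$. Let the observations come from $F_n$, where $\sup|dF_n/dF-1|\to0$. Then the rounded balanced resample satisfies

$$d_n(F_n)\to\Delta(c,\eta).$$

The acceptance probability, given the observations, converges in probability to $\prod_j\max(1-c\lambda_j,\eta)^{1/2}>0$.

**Theorem 2.** Assume A1 and A2. For every sequence of rules and every $\delta>0$,

$$\liminf_{n\to\infty}\ \sup\{d_n(F'):\ \sup|dF'/dF-1|\le\delta\}\ \ge\ \Delta(c,0).$$

*Remarks on the Theorems:* If $c<c^*$ and $\eta\le1-c/c^*$, the error in Theorem 1 tends to zero. Every test and confidence procedure applied to the rounded resample then has, up to $o(1)$, the level, power and coverage that it has for independent data.

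If $c>c^*$, the bound in Theorem 2 is positive. Since $\Delta(c,\eta)\to\Delta(c,0)$ as $\eta\downarrow0$, that bound is the exact local minimax error. Frees's unbalanced resample has limiting error $\Delta(c,1)$, which is positive for every $c>0$ unless $\rho=0$.

The construction uses no knowledge of $F$ or of the partition. The proof also shows that the largest eigenvalue of $\hat\Sigma$ is a consistent estimate of $1/c^*$.

*Remarks on the Assumptions:* Since $Eh_1(X_1,t)^2\le h(t)\sup_xh_1(x,t)$, A1 holds whenever $h_1$ is bounded. In particular it holds for distances whenever $F$ has a bounded density with bounded support. It fails for the maximum, which Frees's theorem also excludes. The counting condition in A2 holds for any partition with $O(n)$ cells. It also holds for $K$ equally likely cells whenever $K\le n^2/\log^2n$.

*Remarks on the Rounding:* Some rounding is unavoidable for rules that report evaluations. If $R>dn$, any $R$ exact distances among $n$ points of $\mathbb R^d$ lie in a finite union of Lipschitz images of $\mathbb R^{dn}$, which is a null set. This applies in Section 2.1 when $1<c<3/2$.

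For $m=2$, the resolution in A2 is within a factor $\log^2n$ of the best possible for this resample. Step 1 repeats a pair with limiting probability $1-e^{-c^2}$, and $w$ is bounded away from zero in probability. Thus the accepted resample has a tie with probability bounded away from zero. An independent sample on $K\gg n^2$ equally likely cells has a tie with probability tending to zero.

*Continuous Output:* Replace each accepted evaluation by an independent uniform point of its cell, and call the result the *jittered resample*. Let $\bar h$ be the average of $h$ over cells.

**Corollary 1.** Assume A1 and A2, let the population be $F$, and suppose that

$$n\int\big(\sqrt h-\sqrt{\bar h}\big)^2\to0. \tag{3.2}$$

Then the total variation distance between the jittered resample and $R$ unrounded independent values of $g$ tends to $\Delta(c,\eta)$.

*Illustration – Distances without Smoothness:* Both A2 and (3.2) hold in each of the following cases. Distances are scaled linearly to $[0,1]$.

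(i) The density $h$ is absolutely continuous on $[0,1]$, and there are $n$ equal cells. This covers Section 2.1. It also covers distances for every bounded density with bounded support in dimension $d\ge3$.

(ii) The points have any density on the unit square that is bounded above and away from zero, and there are $\lceil n^{6/5}\rceil$ equal cells.

*Illustration – The Shape of a Total:* Map gamma totals to $[0,1]$ by $t/(1+t)$ and normal totals by $\frac12+\pi^{-1}\arctan t$. Jitter on $n$ equal cells, and map back.

**Corollary 2.** (a) For gamma claims with $(m-1)\tau>1$, let $c<(m\tau+1)/(m\tau+m)$. For small enough $\eta$, the jittered totals divided by their sum are within $o(1)$, in total variation, of independent totals divided by their sum.

(b) For normal claims, let $c<m$. The same conclusion holds for totals standardized by their sample mean and standard deviation.

For example, with $m=5$ and $\tau=4$, scale-free routines can use any $c<0.84$, compared with $0.2$ for disjoint groups.

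## 4. SUMMARY AND CONCLUDING REMARKS

The integrability of Frees's variance function has a consequence beyond density estimation. A suitably balanced and rounded resample of evaluations can stand in for independent data, and the largest such resample is determined by one maximal correlation. His two applications behave differently. Sums, and functions that become sums after a transformation, are the only cases under A1 with no gain over disjoint groups. Distances between points with a density always give a gain.

Several questions remain. Our results are asymptotic and give no error rates. We have not shown that the sizes in Corollary 2 are the largest possible. A design that avoids repeated subsets may tolerate finer rounding than A2 allows. Finally, when $\rho=0$ every $c$ is attainable, and it would be interesting to know how much faster than $n$ the resample can then grow.

## APPENDIX A. CALCULATIONS FOR THE EXAMPLES

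If a self-adjoint operator preserves an increasing sequence of polynomial spaces with dense union, its eigenvalues can be read from leading coefficients. See Diaconis, Khare and Saloff-Coste (2008) for this method and for the normal and gamma spectra.

THE INTERVAL: By reflection, $T^*$ annihilates functions that are odd about $1/2$. For $\psi$ even about $1/2$,

$$T^*\psi(t)=\frac1{1-t}\int_0^{1-t}\psi,\qquad T\phi(x)=\int_0^x\phi+\int_0^{1-x}\phi .$$

Take $\psi=(x-\frac12)^{2j}=x^{2j}-jx^{2j-1}+\cdots$. Then $TT^*\psi$ is a constant minus $A(x)+A(1-x)$, where $A(x)=x^{2j+1}/(2j+1)^2-x^{2j}/(4j)+\cdots$. It therefore has degree $2j$ and leading coefficient $1/(2j)-1/(2j+1)$. This is $\rho_j^2$.

THE CUBE: The distance is a function of the $d$ coordinate distances. The maximal correlation between vectors formed from independent pairs is the largest maximal correlation of a pair (Witsenhausen, 1975). Hence $\rho^2\le1/6$. The squared distance has variance $7d/180$, and its conditional mean given $X_1$ has variance $d/180$. Hence $\rho^2\ge1/7$.

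NORMAL AND GAMMA POPULATIONS: For normal variables with correlation $r$, conditional expectation multiplies Hermite polynomials of degree $k$ by $r^k$. For sums, $r^2=1/m$. For differences, $r^2=1/2$, and the radial functions contribute one polynomial of each even degree. For gamma claims with total $G$, $E(G^j\mid X_1)$ is a monic polynomial of degree $j$. Also $E(X_1^j\mid G)=G^jE(X_1/G)^j$, where $X_1/G$ is beta with parameters $\tau$ and $(m-1)\tau$. These facts give the stated values.

CASE (i): Let $q_n$ be the cell average of $|h'|$, so that $q_n\to|h'|$ in $L^1$. We have

$$n(\sqrt h-\sqrt{\bar h})^2\le\min\{q_n,\ q_n^2/(n\bar h)\}.$$

The right side is uniformly integrable. It tends to zero in measure, because $h'=0$ almost everywhere on $\{h=0\}$. This gives (3.2).

For distances, we use the Fourier argument of Mattila and Sjölin (1999). If $f$ is the density of the points, then

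$$h(t)=\text{const}\cdot t^{d-1}\int|\hat f(\xi)|^2j_d(t|\xi|)\,d\xi, \tag{A.1}$$

where $j_d$ is the Fourier transform of the uniform measure on the sphere. For $d\ge3$, both $j_d(r)$ and $rj_d'(r)$ are bounded, so $h$ is Lipschitz on bounded sets.

CASE (ii): We work on $[0,\sqrt2]$, with cell width $\beta\asymp n^{-6/5}$. The difference of two uniform points has density $(1-|z_1|)(1-|z_2|)$, and so $h(t)\asymp t(\sqrt2-t)^3$. The number of cells counted in A2 is therefore $O(n^{14/15}\log n)$.

Both $j_2(r)$ and $j_2'(r)$ are $O(r^{-1/2})$. Hence $|j_2(tr)-j_2(sr)|=O(\{(t-s)/s\}^{1/2})$ for $0<s<t$, uniformly in $r$. By (A.1),

$$|h(t)-h(s)|=O\big(\|f\|_2^2\,|t-s|^{1/2}\big).$$

Distances of at least $s$ involve only points within $O(\sqrt2-s)$ of a corner, so $f$ may be restricted to those points in this bound. On the cell $[s,s+\beta]$, the oscillation of $h$ is then $O(\beta^{1/2}(\sqrt2-s)^2)$. On the same cell, $\bar h$ is at least a constant times $(s+\beta)(\sqrt2-s)^3$. Summing over cells gives $\int(h-\bar h)^2/\bar h=O(\beta\log(1/\beta))=o(1/n)$, which implies (3.2).

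## APPENDIX B. PROOFS OF SECTION 3 PROPERTIES

PROOF OF LEMMA: For centered $\phi$, the Hoeffding decomposition gives $E\phi(g)^2\ge m\|T\phi\|^2$, with equality exactly when $\phi(g)$ is additive. The compact operator $T$ attains its norm. This proves the first two assertions.

For the last, suppose that $\phi(g(x,y))=\psi(x)+\psi(y)$ almost everywhere. Let $x_0$ and $x_1$ be density points of $\{f>0\}$ at which $\psi$ is approximately continuous. The pairs $(x_0+z,x_0+z')$ and $(x_1+z,x_1+z')$ have the same value of $g$. Letting $z,z'\to0$ through a set of density one gives $\psi(x_0)=\psi(x_1)$. Hence $\psi$, and so $\phi$, is almost surely constant. ■

We prove Theorem 1 by a second moment argument. Lemma B.1 finds the Gaussian limits, and Lemmas B.2–B.4 provide uniform integrability. Theorem B.1 converts these into convergence in total variation. Lemma B.5 treats the rejection step.

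*Notation.* Expectations refer to the population $F_n$ and to one pass through Step 1. Write $P,P_1,p,p_1$ for the versions of $H,H_1,h,h_1$ under $F_n$. The ratios $p/h$ and $p_1/h_1$ tend to one uniformly. We ignore null cells. By A2, the number $K$ of remaining cells is $o(n^2)$. By A1 and the Cauchy–Schwarz inequality, there is a constant $\Gamma$ such that, for large $n$,

$$\sum_C\frac{EP_1(X_1,C)^2}{P(C)}\le E\int\frac{p_1(X_1,t)^2}{p(t)}\,dt\le\Gamma. \tag{B.1}$$

If $U$ is a U-statistic of order $m$ with kernel $k$, and $U^{(2)}$ is the remainder after its linear projection, Hoeffding's variance formula gives

$$\operatorname{Var}U\le(m/n)Ek^2,\qquad E(U^{(2)})^2\le(m/n)^2Ek^2. \tag{B.2}$$

As a device for the proof, draw $Y_r$ from $P$ conditioned on the cell of $G_r$, independently of everything else. Let $X$ denote the original sample. Given $X$, the $Y_r$ are independent with density $1+u$ relative to $P$, where

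$$u=H_n(C)/P(C)-1\quad\text{on }C.$$

Unless stated otherwise, inner products and norms are those of $L^2(P)$. Primes denote an independent copy of $X$ and of quantities computed from it.

Let $Q_n=P^{\otimes R}$, $s_j=c\lambda_j$, and

$$\xi_{n,j}=\sqrt R\,\langle u,\phi_j\rangle,\qquad Z_{n,j}=R^{-1/2}\sum_r(\phi_j(Y_r)-P\phi_j),\qquad\zeta_n=Z_n-\xi_n .$$

Let $\gamma=\bigotimes_jN(0,1)$. Let $\xi$ and $\zeta$ be independent, with distributions $\bigotimes_jN(0,s_j)$ and $\gamma$. Weak convergence of sequences refers to finite-dimensional distributions.

**Lemma B.1.** We have $E\|u\|^2\to0$ and

$$(\xi_n,\xi_n',R\langle u,u'\rangle)\to_D\Big(\xi,\xi',\sum_j\xi_j\xi_j'\Big).$$

The conditional distribution of $\zeta_n$ given $X$ converges weakly to $\gamma$ in probability. Under $Q_n$, $Z_n\to_D\gamma$.

PROOF: Put $\ell_n(x,t)=P_1(x,C)/P(C)-1$ for $t\in C$. Write $u=u^{(1)}+u^{(2)}$, where $u^{(1)}=(m/n)\sum_i\ell_n(X_i,\cdot)$. Note that $\langle u,\phi\rangle=(H_n-P)\bar\phi$, where $\bar\phi$ is the $P$-average of $\phi$ over cells. By (B.1) and (B.2),

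$$E\|u^{(1)}\|^2\le m^2\Gamma/n,\qquad E\langle u^{(2)},\phi\rangle^2\le(m/n)^2\|\phi\|^2. \tag{B.3}$$

Summing over normalized cell indicators gives $E\|u^{(2)}\|^2\le K(m/n)^2\to0$. Thus $E\|u\|^2\to0$. Applying (B.3) conditionally on one copy then gives $R\langle u,u'\rangle=R\langle u^{(1)},u'^{(1)}\rangle+o_p(1)$.

Cell averaging is a contraction of $L^2(P)$ and converges to the identity on continuous functions. Hence

$$\ell_n\to h_1/h-1=\sum_j\rho_j\psi_j\otimes\phi_j\quad\text{in }L^2(F\otimes H).$$

It follows that $\xi_{n,j}$ differs by $o(1)$ in mean square from $m\rho_j\sqrt R\,n^{-1}\sum_i(\psi_j(X_i)-E\psi_j(X_i))$. It also follows that

$$\limsup_nE\Big\|\sqrt R\,u^{(1)}-\sum_{j\le J}\xi_{n,j}\phi_j\Big\|^2\le\sum_{j>J}s_j .$$

The $\phi_j$ are asymptotically orthonormal in $L^2(P)$. The central limit theorem, followed by $J\to\infty$, gives the joint limit.

For $\phi\in L^2(H)$, truncation and (B.2) show that the conditional mean and second moment of $\phi(Y_1)$ converge in probability to $H\phi$ and $H\phi^2$. The conditional Lindeberg term has expectation $P(\phi^2;|\phi|>\epsilon\sqrt R)\to0$. The remaining assertions follow from the Lindeberg–Feller theorem. ■

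The function $u$ need not be bounded. The next result shows that its large values have the small norm that we need, although $u$ itself may not.

**Lemma B.2.** With $L=8em^4$, $E\|u\,I(u>L)\|^2=O(1/n)$.

PROOF: By (B.3), the $O(n)$ cells counted in A2 contribute at most $2m^2\Gamma/n+O(n)(m/n)^2=O(1/n)$.

Let $q=\lceil\log n\rceil$. For large $n$, every other cell has $P(C)\ge\frac12(q/n)^2$. Call $x$ a *hub* for $C$ if $P_1(x,C)>nP(C)/q$. Write $H_n(C)=A_C+B_C$, where $A_C$ counts the evaluations with no hub among their arguments.

We bound the moments of $A_C$ in the manner of Janson, Oleszkiewicz and Ruciński (2004). The moment $EA_C^q$ is the probability that each of $q$ independent uniform subsets has no hub and gives an evaluation in $C$. Reveal the subsets and their observations in turn. The earlier subsets cover at most $mq$ indices, and there are three cases for the next one.

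- If it contains none of these indices, it succeeds with probability at most $P(C)$.
- It contains exactly one with probability at most $m^2q/n$. It then succeeds with probability at most $nP(C)/q$.
- It contains two or more with probability at most $(m^2q/n)^2\le2m^4P(C)$.

Thus $EA_C^q\le(4m^4P(C))^q$. With $L_0=L/2$, Markov's inequality gives

$$\sum_C\frac{E[A_C^2;\,A_C>L_0P(C)]}{P(C)}\le L_0^2e^{-q}\le\frac{L_0^2}{n}. \tag{B.4}$$

By the definition of a hub,

$$EB_C\le mE[P_1(X_1,C);\,X_1\text{ is a hub}]\le\frac{mq}{n}\,\frac{EP_1(X_1,C)^2}{P(C)}.$$

So $\sum_CEB_C\le mq\Gamma/n$. By (B.2), $\operatorname{Var}B_C\le(m^2/n)EP_1(X_1,C)^2+(m/n)^2EB_C$. Since $EB_C\le P(C)$, we have $B_C\le2(B_C-EB_C)$ when $B_C>L_0P(C)$. Therefore

$$\sum_C\frac{E[B_C^2;\,B_C>L_0P(C)]}{P(C)}\le\frac{4m^2\Gamma}{n}+\frac{4m^2}{n^2}\cdot\frac{2n^2}{q^2}\cdot\frac{mq\Gamma}{n}=O(1/n). \tag{B.5}$$

If $u>L$ on $C$, then $\max(A_C,B_C)>L_0P(C)$ and $u\le2\max(A_C,B_C)/P(C)$. The result follows from (B.4) and (B.5). ■

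Let $T_n\phi(x)=\int\phi\,dP_1(x,\cdot)-P\phi$. This is a contraction from $L^2(P)$ to $L^2(F_n)$.

**Lemma B.3.** Fix $\theta,M>0$ and a sequence $\delta_n\to0$. For large $n$, $E\exp\{\theta n(H_n-P)\phi\}$ is bounded uniformly over functions with $|\phi|\le L$, $\|\phi\|^2\le\delta_n$ and $n\|T_n\phi\|^2\le M$.

PROOF: Let $U_i(x)$ be the average of $\phi(g(x,\cdot))-P\phi$ over the subsets of size $m-1$ that omit $X_i$. Let $V_i=\|U_i\|^2_{L^2(F_n)}$.

The statistic $n(H_n-P)\phi$ equals $mU_i(X_i)$ plus terms free of $X_i$. Its martingale differences $D_i$, for the filtration $\mathcal F_i=\sigma(X_1,\dots,X_i)$, therefore satisfy

$$|D_i|\le2mL,\qquad E(D_i^2\mid\mathcal F_{i-1})\le m^2E(V_i\mid\mathcal F_{i-1}).$$

For some $\kappa$ depending only on $\theta,m,L$, it follows that $E(e^{2\theta D_i}\mid\mathcal F_{i-1})\le\exp\{\kappa E(V_i\mid\mathcal F_{i-1})\}$. The resulting supermartingale, the Cauchy–Schwarz inequality and Jensen's inequality give

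$$\big(Ee^{\theta\sum D_i}\big)^2\le E\exp\Big\{\kappa\sum_iE(V_i\mid\mathcal F_{i-1})\Big\}\le Ee^{\kappa nV_1}\le e^{2\kappa M}\,Ee^{2\kappa n\|U_1-T_n\phi\|^2}.$$

Now $U_1-T_n\phi$ is a centered U-statistic with values in $L^2(F_n)$. By Hoeffding's (1963) representation as an average over disjoint blocks, and by convexity, we may replace it by the mean $\bar W$ of $k=\lfloor(n-1)/(m-1)\rfloor$ independent centered vectors. Each has norm at most $B=2L$ and mean squared norm at most $\delta_n$.

Bennett's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4) states that

$$\Pr(\|\bar W\|\ge t)\le2\exp\{-k\delta_nB^{-2}\omega(Bt/\delta_n)\},\qquad\omega(x)=(1+x)\log(1+x)-x .$$

Since $\omega(x)/x^2$ decreases, for $t\le B$ the right side is at most $2e^{-k\Lambda_nt^2}$, where $\Lambda_n=\delta_nB^{-4}\omega(B^2/\delta_n)\to\infty$. As $\|\bar W\|\le B$, this bounds $Ee^{2\kappa n\|\bar W\|^2}$ for large $n$. ■

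**Lemma B.4.** For each $M$ there are events $\mathcal E$, depending on $X$, such that $\Pr(\mathcal E^c)\le\Gamma_1/M+o(1)$ and

$$\limsup_nE[e^{2R\langle u,u'\rangle};\,\mathcal E\cap\mathcal E']<\infty .$$

The constant $\Gamma_1$ does not depend on $M$.

PROOF: Let $u_b=uI(u>L)$ and $u_s=u-u_b$, so that $-1\le u_s\le L$. Take $\delta_n=(E\|u\|^2)^{1/2}+1/n$ and

$$\mathcal E=\{n\|u_b\|^2\le M,\ \ n\|T_nu_s\|^2\le M,\ \ \|u\|^2\le\delta_n\}.$$

Since $T_nu(x)=\langle u,\ell_n(x,\cdot)\rangle$, (B.1) and (B.2) give $E\|T_nu\|^2\le m\Gamma/n$. Also $\|T_nu_s\|\le\|T_nu\|+\|u_b\|$. Lemma B.2 and Markov's inequality give the bound on $\Pr(\mathcal E^c)$.

Because $u_b'\ge0$ and $Lu_b'\le(u_b')^2$, on $\mathcal E\cap\mathcal E'$ we have

$$\langle u,u_b'\rangle\le\langle u_b,u_b'\rangle+L\langle1,u_b'\rangle\le2M/n .$$

Hence $\langle u,u'\rangle\le(H_n-P)u_s'+2M/n$. Condition on $X'$ and apply Lemma B.3 to $\phi=u_s'$. ■

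A *test function* is a bounded continuous function of finitely many coordinates. Write $\|\cdot\|_1$ for the variation norm of a signed measure. Say that measures $\mu_n$ on $[0,1]^R$ have *limit density* $D\in L^1(\gamma)$ if, for every test function $\beta$,

$$\limsup_n\|\mu_n-\beta(Z_n)Q_n\|_1\le\|D-\beta\|_{L^1(\gamma)}. \tag{B.6}$$

Since $Z_n\to_D\gamma$ under $Q_n$, it suffices that the left side tend to zero along one sequence of test functions converging to $D$. The property is therefore preserved by linear combinations, by multiplication by test functions, and by approximation in norm. It implies that $\|\mu_n-Q_n\|_1\to\|D-1\|_{L^1(\gamma)}$.

**Theorem B.1.** Let $\alpha$ be a test function of two sequences. The measures $\mu_n=E[\alpha(\xi_n,Z_n);\,Y\in\cdot\,]$ have limit density $D_\alpha$, the density relative to $\gamma$ of $E[\alpha(\xi,\xi+\zeta);\,\xi+\zeta\in\cdot\,]$.

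PROOF: We match second moments, as in the conditioning method of Janson (1995). Choose $J$ with $s_j<1$ for $j>J$. Suppose first that $\alpha=\alpha(\xi)$ is a compactly supported function of the first $J$ coordinates, with $0\le\alpha\le1$. Since $\sum\xi_j^2<\infty$ almost surely, the Cameron–Martin formula gives

$$\int D_\alpha^2\,d\gamma=E\Big[\alpha(\xi)\alpha(\xi')\exp\sum_j\xi_j\xi_j'\Big]. \tag{B.7}$$

This is finite, because the coordinates beyond $J$ contribute the factor $\prod_{j>J}(1-s_j^2)^{-1/2}$.

Let $D_n$ be the density of $E[\alpha(\xi_n);\,\mathcal E,\,Y\in\cdot\,]$ relative to $Q_n$. Then

$$Q_nD_n^2=E[\alpha(\xi_n)\alpha(\xi_n')(1+\langle u,u'\rangle)^R;\,\mathcal E\cap\mathcal E'].$$

Here $0\le(1+\langle u,u'\rangle)^R\le e^{R\langle u,u'\rangle}$. By Lemma B.4, truncating the exponential at level $A$ changes the expectation by $O(1/A)$, for fixed $M$. After truncation we may drop $\mathcal E\cap\mathcal E'$ and use Lemma B.1. Letting $A\to\infty$ and using (B.7), we get $\limsup Q_nD_n^2\le\int D_\alpha^2d\gamma$.

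For a test function $\beta$, Lemma B.1 also gives

$$Q_n[D_n\beta(Z_n)]=E[\alpha(\xi_n)\beta(Z_n);\,\mathcal E]\ge\int D_\alpha\beta\,d\gamma-\frac{\Gamma_1\sup|\beta|}{M}-o(1).$$

Expanding the square,

$$\limsup_nQ_n(D_n-\beta(Z_n))^2\le\int(D_\alpha-\beta)^2d\gamma+\frac{2\Gamma_1\sup|\beta|}{M}.$$

Also $\|\mu_n-D_nQ_n\|_1\le\Pr(\mathcal E^c)$. Let $M\to\infty$, and then let $\beta\to D_\alpha$ in $L^2(\gamma)$. This proves the result for these $\alpha$.

It follows for finite linear combinations of products $\alpha(\xi)\beta(z)$. The general case follows from the tightness of $(\xi_n,Z_n)$ and the Stone–Weierstrass theorem. ■

**Lemma B.5.** Let $w_J=\exp\{-\frac12\sum_{j\le J}a(s_j)\zeta_{n,j}^2\}$. Then $\lim_J\limsup_nE|w-w_J|=0$.

PROOF: In this proof, norms and inner products of functions are those of $L^2[0,1]$. A tilde denotes the Lebesgue average over pilot bins. Put $v(x)=(h_1(x,\cdot)-h)/\sqrt h$, with value zero where $h=0$, and $e_j=\phi_j\sqrt h$. Then

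$$\Sigma:=m^2\int v\otimes v\,dF=\sum_j\lambda_j\,e_j\otimes e_j .$$

We first show that $\hat\Sigma\to\Sigma$ in trace norm, in probability. By (B.2), both $E\|h_n-\tilde p\|^2$ and $E\|h_{n,i}-\tilde p_1(X_i,\cdot)\|^2$ are at most $m/(nb)=o(b)$. Also $\sup|h_n-\tilde p|=O_p(n^{-1/2}b^{-1})=o_p(b)$. Thus, in average squared norm, $v_i$ may be replaced by $(\tilde p_1(X_i,\cdot)-\tilde p)/\sqrt{\tilde p+b}$.

Now $\tilde p_1/\sqrt{\tilde p+b}\to h_1/\sqrt h$ in $F\otimes dt$ measure on $\{h>0\}$. Its squared norm is at most $\iint p_1^2/p\;dt\,dF$, which tends to $\iint h_1^2/h\;dt\,dF$. Hence the convergence holds in $L^2(F\otimes dt)$. Likewise $\tilde p/\sqrt{\tilde p+b}\to\sqrt h$ in $L^2$. Therefore $n^{-1}\sum_i\|v_i-v(X_i)\|^2\to0$ in probability. The claim follows from the law of large numbers, after approximating $v$ by a simple function.

Since $a(x)/x$ extends to a bounded continuous function on $[0,\infty)$, also $a(c\hat\Sigma)\to a(c\Sigma)$ in trace norm, in probability.

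Given $X$, $S$ is centered, and $\operatorname{Var}(\langle S,e\rangle\mid X)\le\int\tilde e^2h_n/(h_n+b)\le\|e\|^2$. For a self-adjoint operator $B$ determined by $X$, it follows that $E(|\langle S,BS\rangle|\mid X)$ is at most the trace norm of $B$. So

$$E\Big(\Big|\langle S,a(c\hat\Sigma)S\rangle-\sum_{j\le J}a(s_j)\langle S,e_j\rangle^2\Big|\ \Big|\ X\Big)\le\sum_{j>J}a(s_j)+o_p(1).$$

It remains to show that $\langle S,e_j\rangle-\zeta_{n,j}\to0$ in probability. Let $\phi$ be continuous and take $e=\tilde\phi\sqrt{h_n+b}$. Then $e\to\phi\sqrt h$ in $L^2$ in probability, and

$$\langle S,e\rangle=R^{-1/2}\sum_r(\tilde\phi(G_r)-H_n\tilde\phi).$$

Both partitions have shrinking cells, so $|\tilde\phi(G_r)-\phi(Y_r)|\to0$ uniformly. A conditional variance calculation now gives

$$\langle S,\phi\sqrt h\rangle-R^{-1/2}\sum_r\{\phi(Y_r)-E(\phi(Y_r)\mid X)\}\to0\quad\text{in probability}.$$

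Each of these two terms is linear in $\phi$ and has second moment at most $(1+o(1))H\phi^2$. The convergence thus extends to all of $L^2(H)$, and in particular to $\phi_j$. ■

PROOF OF THEOREM 1: By Lemmas B.1 and B.5,

$$E(w\mid X)\to\pi_0:=\prod_j(1+a(s_j))^{-1/2}>0\quad\text{in probability}.$$

This is the stated acceptance probability. For the accepted resample, $Y$ has distribution $\nu_n=E[w/E(w\mid X);\,Y\in\cdot\,]$, and

$$\|\nu_n-\pi_0^{-1}E[w;\,Y\in\cdot\,]\|_1\le E|1-E(w\mid X)/\pi_0|\to0 .$$

Each $w_J$ is a test function of $(\xi_n,Z_n)$. Apply Theorem B.1 and let $J\to\infty$. In the limit, weighting by $\pi_0^{-1}\exp\{-\frac12\sum a(s_j)\zeta_j^2\}$ leaves the coordinates independent and normal, and changes the variance of $\zeta_j$ to $\max(1-s_j,\eta)$. Hence $\nu_n$ has as its limit density the density $D$ of

$$\bigotimes_jN\big(0,\ s_j+\max(1-s_j,\eta)\big)=\bigotimes_jN\big(0,\max(1,s_j+\eta)\big).$$

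Thus $\|\nu_n-Q_n\|_{TV}\to\Delta(c,\eta)$. The conditional distribution of $Y$ given its cells is the same under $\nu_n$ and $Q_n$, so this distance equals $d_n(F_n)$. ■

PROOF OF THEOREM 2: Let $k$ be the number of $j$ with $s_j>1$. We may assume $k\ge1$. Choose bounded, centered, orthonormal functions $\psi_1^\circ,\dots,\psi_k^\circ$ close to $\psi_1,\dots,\psi_k$ in $L^2(F)$. The family $dF_\vartheta=(1+\vartheta^\top\psi^\circ)\,dF$ is differentiable in quadratic mean at zero, with identity information.

Let $\bar\phi$ be the vector of $H$-averages of $\phi_1,\dots,\phi_k$ over cells. Given $R$ cells, let $V_n$ be $R^{-1/2}$ times the sum of their values of $\bar\phi$. Suppose that the cells are those of independent values of $g$ under $F_{\theta/\sqrt n}$. Expanding $\prod_{i\le m}(1+n^{-1/2}\theta^\top\psi^\circ(X_i))$ and using $\bar\phi\to\phi$ in $L^2(H)$, we find

$$V_n\to_DN(M\theta,I),\qquad M_{ij}=\sqrt{s_i}\int\psi_i\psi_j^\circ\,dF .$$

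Suppose instead that the cells are produced by a rule. Then $V_n/\sqrt n$ is an estimator of $M\vartheta$ based on $n$ observations, with any randomization appended to the observations as ancillary variables. For a closed symmetric convex set $B$, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives

$$\sup_{\Theta\text{ finite}}\ \liminf_n\ \max_{\theta\in\Theta}\ \Pr{}_{\theta/\sqrt n}(V_n-M\theta\notin B)\ge\Pr(N(0,MM^\top)\notin B).$$

For finite $\Theta$, the populations $F_{\theta/\sqrt n}$ eventually lie in the neighborhood in the theorem. Take

$$B=\Big\{z:\ \sum_{j\le k}(1-1/s_j)z_j^2\le\sum_{j\le k}\log s_j\Big\}.$$

The lower limit in the theorem is then at least $\Pr(N(0,MM^\top)\notin B)-\Pr(N(0,I)\notin B)$. As $\psi^\circ\to\psi$, $MM^\top\to\operatorname{diag}(s_1,\dots,s_k)$. Since $B$ is the set on which the standard normal density is the larger of the two limiting densities, the difference tends to $\Delta(c,0)$. ■

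PROOF OF COROLLARY 1: Let $\bar Q_n$ be the distribution of $R$ independent draws from $\bar h$. By (3.2) and the Hellinger bound for product measures, $\|\bar Q_n-Q_n\|_1\to0$.

The density $N_n=d\nu_n/dQ_n$ depends only on the cells, and the jittered resample has distribution $N_n\bar Q_n$. By (B.6), $N_n$ is uniformly integrable under $Q_n$. It has the same distribution under $\bar Q_n$. For every $A$,

$$\|N_n\bar Q_n-\nu_n\|_1\le A\|\bar Q_n-Q_n\|_1+2Q_n(N_n;\,N_n>A),$$

and so the left side tends to zero. The jittered resample therefore has the same limit density $D$ as $\nu_n$. ■

PROOF OF COROLLARY 2: In both cases A1 holds and the transformed density is absolutely continuous, so Corollary 1 applies by case (i).

In (a), choose $\eta\le1-c\lambda_2$, where $\lambda_2=(m\tau+m)/(m\tau+1)$. Then $D$ depends only on its first coordinate, and we may take $\beta$ in (B.6) to do so as well. The statistic $Z_{n,1}$ is a function of the sum of the totals. Under $Q_n$, the gamma totals divided by their sum are independent of that sum. Weighting $Q_n$ by $\beta(Z_{n,1})$ therefore only multiplies their distribution by $Q_n\beta(Z_{n,1})\to\int\beta\,d\gamma$. Let $\beta\to D$ in $L^1(\gamma)$.

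In (b), choose $\eta\le1-c/m$. Then $D$ depends only on its first two coordinates. The statistics $Z_{n,1}$ and $Z_{n,2}$ are functions of the sample mean and variance, which under $Q_n$ are independent of the standardized totals. The same argument applies. ■
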